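\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Parallel Coordinate Descent under Relative Smoothness:\\ Almost Optimal Rates without ESO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a function of $n$ blocks of variables which, relative to a separable reference function $h$, is $\mu$-strongly convex, $L$-smooth, and $\ell$-smooth along each block. Per digit of accuracy, serial Bregman coordinate descent needs $n\ell/\mu$ block gradients, computed one after another. Mirror descent needs only $L/\mu$ parallel rounds, but $nL/\mu$ block gradients. Hanzely and Richt\'arik combine the two advantages by assuming an expected separable overapproximation (ESO) relative to $h$. We show that a useful ESO can fail to exist, already for the Fermi--Dirac entropy. We then show that none is needed. For every separable $h$, a recursive method uses $n\ell/\mu$ block gradients in $L/\mu$ rounds, up to a subpolynomial factor that does not depend on $h$. It therefore has almost linear speedup on up to $n\ell/L$ processors. We prove the analogous bounds for $\mu=0$, and lower bounds showing that over this class of problems neither can be improved by more than a subpolynomial factor.
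\end{abstract}

\section{Introduction}

Randomized coordinate descent has two attractions on large problems. Its stepsize is set by the curvature along single coordinates, which can be far smaller than the largest curvature of the objective. In addition, many coordinates can be processed at once. In Euclidean geometry it is well understood how to have both. This paper shows how to have both when smoothness is measured by an arbitrary separable Bregman distance.

We study the problem
\begin{equation}\label{eq:problem}
\min\ f(x)\qquad\text{subject to}\qquad x=(x^{(1)},\dots,x^{(n)})\in Q=Q_1\times\dots\times Q_n,
\end{equation}
where the sets $Q_i\subseteq\R^{d_i}$ are convex and $f$ is convex and differentiable, with a minimizer $x_*$. Scalar coordinates correspond to $d_i=1$.

In one \emph{round}, an algorithm chooses a point $x\in Q$ and a set $S$ of blocks, and receives the block gradients $\nabla_i f(x)$, $i\in S$. Its \emph{work} is the total number of block gradients received. With $\tau$ processors a round takes $\lceil |S|/\tau\rceil$ units of time, so
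\[
\text{time}\ \le\ \text{work}/\tau+\text{rounds}.
\]

\subsection{Relative smoothness, globally and along blocks}

For a differentiable function $\phi$, let $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. Fix a separable convex reference function $h(x)=\sum_i h_i(x^{(i)})$. We describe $f$ by three constants $0\le\mu\le\ell\le L$, with $\ell>0$:
\begin{align}
D_f(x,y)&\le \ell\,D_h(x,y)&&\text{for all $x,y\in Q$ that differ in a single block},\label{eq:block}\\
D_f(x,y)&\le L\,D_h(x,y)&&\text{for all $x,y\in Q$},\label{eq:global}\\
D_f(x,y)&\ge \mu\,D_h(x,y)&&\text{for all $x,y\in Q$}.\label{eq:sc}
\end{align}
Conditions \eqref{eq:global} and \eqref{eq:sc} are relative smoothness and relative strong convexity \cite{BDX,BBT,LFN}. In the upper bounds we take $n\ge16$ and $L\le n\ell$. For twice differentiable functions, the value $L=n\ell$ is always admissible.

Two methods are available under these conditions. Relative gradient descent (relGD), which is mirror descent with stepsize $1/L$, halves the Bregman distance to $x_*$ in $O(L/\mu)$ rounds of $n$ block gradients each. The relative randomized coordinate descent method (relRCD) of Hanzely and Richt\'arik \cite{HR}, updating one coordinate at a time, does so in expectation with $O(n\ell/\mu)$ work. It saves a factor $L/\ell$ in work, but is entirely sequential.

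\subsection{Introducing parallelism}

To update a random set $S$ of blocks at once, \cite{HR} assumes an expected separable overapproximation relative to $h$, or $h$-ESO:
\begin{equation}\label{eq:eso}
\E\big[D_f(x+q_S,x)\big]\ \le\ \sum_{i=1}^n\Prob(i\in S)\,v_i\,D_{h_i}\big(x^{(i)}+q^{(i)},x^{(i)}\big)\qquad\text{whenever }x,\,x+q\in Q.
\end{equation}
Here $q_S$ agrees with $q$ on $S$ and vanishes elsewhere. If $\Prob(i\in S)=\tau/n$ for all $i$, their analysis gives $O\big(\frac n\tau\max_i v_i/\mu\big)$ rounds. The choice $v_i=L$ is always valid, but then relRCD does as much work as relGD. The benefit of the method thus rests on finding smaller $v_i$.

For $h=\frac12\|\cdot\|^2$ this is possible. If $f$ has a smoothness matrix with diagonal at most $\ell$ and norm at most $L$, then uniformly random $\tau$-subsets admit $v_i\le\ell+\frac\tau nL$ \cite{QR,HRacd}. This gives time of order
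\begin{equation}\label{eq:target}
\frac{n}{\tau}\cdot\frac{\ell}{\mu}+\frac L\mu .
\end{equation}
In the examples of \cite{HR}, every improvement over $v_i=L$ comes from such a Euclidean part of the objective. We ask whether \eqref{eq:target} can be achieved in every separable geometry.

\subsection{Contributions}

The answer is yes, up to a subpolynomial factor. Throughout, $C$ and $c$ denote positive absolute constants whose values may change from line to line. For $\lambda>0$ put
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda)=C\,\log^4\!\big(n(1+L/\lambda)\big)\cdot\exp\Big(C\sqrt{\log(L/\ell)\,\log\log n}\Big).
\end{equation}
The exponential factor is $n^{o(1)}$. For each fixed $\alpha>0$ it is also at most $(L/\ell)^\alpha(\log n)^{O(1/\alpha)}$.

\begin{theorem}[Main result]\label{thm:main}
Let $h$ be any separable reference function whose subproblems have solutions (Assumption~\ref{as:kernel}), and let $f$ satisfy \eqref{eq:block}--\eqref{eq:sc}.
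\begin{enumerate}
\item[(a)] If $\mu>0$, there is a randomized method whose iterates satisfy, for $k\ge1$,
\[
\E\big[f(x_k)-f(x_*)+\mu D_h(x_*,x_k)\big]\le 2^{-k}\mu D_h(x_*,x_0).
\]
Each iterate costs at most $\Gamma(\mu)\,n\ell/\mu$ expected work and at most $\Gamma(\mu)\,L/\mu$ rounds.
\item[(b)] If $\mu=0$ and $D_h(x_*,x_0)\le R$, there is a randomized method that returns $y$ with $\E f(y)-f(x_*)\le\epsilon$. It uses at most $\Gamma(\epsilon/R)\,n(1+\ell R/\epsilon)$ expected work and at most $\Gamma(\epsilon/R)(1+LR/\epsilon)$ rounds.
\end{enumerate}
\end{theorem}

No constant in the theorem depends on $h$, even logarithmically. Apart from block gradients of $f$, the method uses only the functions $\nabla h_i$ and mirror steps for single blocks.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Cost of halving the error, $\mu>0$ & Work & Rounds\\
\hline
relGD \cite{BBT,LFN} & $nL/\mu$ & $L/\mu$\\
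serial relRCD \cite{HR} & $n\ell/\mu$ & $n\ell/\mu$\\
minibatch relRCD with $v_i=L$ \cite{HR} & $nL/\mu$ & $nL/(\tau\mu)$\\
Theorem~\ref{thm:main} & $\Gamma\, n\ell/\mu$ & $\Gamma\, L/\mu$\\
\hline
\end{tabular}
\end{center}

\paragraph{ESO cannot give this result.} For the Fermi--Dirac entropy there is a function for which every uniform sampling of $\tau\ge L/\ell$ coordinates forces $\max_iv_i\ge L/(24\log(2n/\tau))$ (Proposition~\ref{prop:eso}). For these minibatch sizes, a better choice of $v$ improves the third row of the table by at most a logarithm.

\paragraph{Both bounds are almost optimal.} When $n$ is large, every randomized algorithm needs about $LR/\epsilon$ rounds, even for scalar coordinates and however small $\ell/L$ is. For blocks of sufficient dimension, it needs about $n\ell R/\epsilon$ work (Theorem~\ref{thm:lower}). The worst-case time on $\tau$ processors over block separable geometries is therefore $(n\ell/\tau+L)R/\epsilon$, up to a subpolynomial factor, in the range of parameters covered by that theorem.

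\subsection{Related work on relatively smooth optimization}

The closest work is \cite{HR}, which introduced relRCD and the $h$-ESO. Gao et al.\ \cite{Gao} study a Bregman method that updates one block per iteration. Hendrikx, Bach and Massouli\'e \cite{HBM} allow nonuniform sampling of blocks under a separability assumption. Chorobura and Necoara \cite{CN} consider nonseparable reference functions. To our knowledge, no earlier result obtains \eqref{eq:target} from \eqref{eq:block}--\eqref{eq:sc} alone.

Other Euclidean speedups have been carried over under extra conditions on $h$, such as triangle scaling for acceleration \cite{HRX}, and a gain function \cite{DEH} or kernel conditioning \cite{Zhang} for variance reduction. Acceleration is impossible without such a condition. This was shown by Dragomir et al.\ \cite{DTAB} for general $h$, and by Aguirre and Ostrovskii \cite{AO} for the entropy. Our lower bounds build on the same phenomenon, and on the standard device of revealing one hidden index per query \cite{NY,WS}. The new point is that the obstruction persists when $\ell\ll L$.

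\subsection{Parallel coordinate descent and subsampled problems}

The Euclidean theory of parallel coordinate descent was developed in \cite{Shotgun,PCDM,APPROX,QR,HRacd}, among others. Our method has a different structure, and borrows from several sources. It keeps an estimate function in the sense of Nesterov \cite{Nesterov}. Its subproblems can be viewed as a randomized form of the contracted proximal steps of Doikov and Nesterov \cite{DN}, and are solved to relative accuracy, in the spirit of \cite{SS}. Solving a small random problem and extending the answer through a gradient appears in dual random projection \cite{ZMJYZ}. Lemma~\ref{lem:sampling} is an instance of Dynkin's formula. It plays the role that the sampling lemma \cite{GW} plays for Clarkson's algorithm \cite{Clarkson}. The recursion resembles recursive preconditioning for linear systems \cite{ST}.

\section{Composite Problems and Relative Gradient Descent}

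We write $D=D_h$ and $D_i=D_{h_i}$.

\subsection{Reference functions and composite problems}

\begin{assumption}\label{as:kernel}
Each $h_i$ is strictly convex and differentiable on $Q_i$. For every set $S$ of blocks, every convex differentiable $\phi$ on $\prod_{i\in S}Q_i$ and all $\lambda_i>0$, the function $\phi+\sum_{i\in S}\lambda_ih_i$ attains its minimum.
\end{assumption}

This holds when $Q_i$ is closed and $h_i$ is supercoercive on it, and when $Q_i$ is the interior of the domain of a supercoercive Legendre function $h_i$. Examples include $t^2+t^4$, the Shannon and Fermi--Dirac entropies, and the logarithmic barrier of any bounded interval.

A \emph{composite problem of modulus $\lambda>0$} is the minimization, over at most $n$ blocks, of
\[
F=f+r,\qquad r(x)=\sum_ir_i(x^{(i)}),\qquad r_i=\lambda_ih_i+\text{an affine function},\qquad\lambda_i\ge\lambda.
\]
Here $f$ is convex and satisfies \eqref{eq:block} and \eqref{eq:global}, and $r$ is known. When discussing a composite problem, we write $x_*$ for the minimizer of $F$ and $F_*=F(x_*)$. Freezing some of the blocks gives another composite problem with the same $\ell$ and $L$.

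We repeatedly use the three point property \cite{CT}: if $\phi-\lambda h$ is convex and differentiable and $y$ minimizes $\phi$ over $Q$, then
\begin{equation}\label{eq:tpp}
\phi(x)\ge\phi(y)+\lambda D(x,y)\qquad\text{for all }x\in Q.
\end{equation}
Indeed, $D_\phi\ge\lambda D$ and $\langle\nabla\phi(y),x-y\rangle\ge0$.

\subsection{Relative gradient descent}

For $M\ge L$ define the step
\[
G_M(z)=\argmin_{x\in Q}\big\{f(z)+\langle\nabla f(z),x-z\rangle+r(x)+MD(x,z)\big\}.
\]
The function in braces lies between $F$ and $F+MD(\cdot,z)$. Hence \eqref{eq:tpp} gives
\begin{equation}\label{eq:gd}
F(G_M(z))+(M+\lambda)D(x,G_M(z))\le F(x)+MD(x,z)\qquad\text{for all }x\in Q.
\end{equation}

Bregman distances satisfy no triangle inequality, so a point close to the minimizer need not be a good substitute for it. We therefore measure accuracy by the error in the three point property itself.

\begin{definition}\label{def:solution}
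A random point $y\in Q$ is a \emph{$\delta$-solution from $z$} of a composite problem of modulus $\lambda$ if there is a random variable $\xi\ge0$ with $\E\xi\le\delta\lambda D(x_*,z)$ such that, for every outcome,
\begin{equation}\label{eq:solution}
F(y)+\lambda D(x,y)\le F(x)+\delta\lambda D(x,z)+\xi\qquad\text{for all }x\in Q.
\end{equation}
\end{definition}

Since one $\xi$ serves all $x$, we may apply \eqref{eq:solution} to points $x$ that depend on $y$.

\begin{lemma}\label{lem:base}
If $\lambda\ge L$, then $1+\lceil\log_2(1/\delta)\rceil$ applications of $G_\lambda$ to $z$ give a $\delta$-solution from $z$.
\end{lemma}

\begin{proof}
Let $y_0=z$, $y_{k+1}=G_\lambda(y_k)$ and $e_k=F(y_k)-F(x)+\lambda D(x,y_k)$. By \eqref{eq:gd}, $e_1\le\lambda D(x,z)$ and $F(y_{k+1})\le F(y_k)$. Adding the latter inequality to \eqref{eq:gd} gives $2e_{k+1}\le e_k$. So $e_k\le2^{1-k}\lambda D(x,z)$, and we may take $\xi=0$.
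\end{proof}

\section{Limits of Expected Separable Overapproximation}

We first explain why a new method is needed. Let $Q=(0,1)^n$, and let
\[
h_i(t)=t\log t+(1-t)\log(1-t)
\]
be the Fermi--Dirac entropy. Its second derivative is at least $\max\{4,1/t\}$.

\begin{proposition}\label{prop:eso}
Let $1\le b\le\tau\le n$ and $f(x)=s(x)\log s(x)$, where $s(x)=b+\sum_ix^{(i)}$. Then \eqref{eq:block} and \eqref{eq:global} hold with $\ell=1/b$ and $L=1$. If $|S|=\tau$ and $\Prob(i\in S)=\tau/n$ for all $i$, then every $v\ge0$ satisfying \eqref{eq:eso} obeys
\[
\frac1n\sum_{i=1}^nv_i\ \ge\ \frac{1}{24\log(2n/\tau)}.
\]
\end{proposition}

\begin{proof}
The diagonal entries of $\nabla^2f$ are at most $1/b$. By the Cauchy--Schwarz inequality,
\[
q^\top\nabla^2f(x)q=\frac{(\sum_iq^{(i)})^2}{s(x)}\le\sum_i\frac{(q^{(i)})^2}{x^{(i)}}.
\]
This proves the first claim.

Put $p=\tau/n$, $x^{(i)}=p/4$ and $q^{(i)}=1/2-p/4$. Then $s(x)\le5\tau/4$, and adding $q_S$ increases $s$ by some $a\ge\tau/4$. Hence
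\[
D_f(x+q_S,x)\ge\frac{a^2}{2(s(x)+a)}\ge\frac{\tau}{48},\qquad\text{while}\qquad D_i\Big(\frac12,\frac p4\Big)\le\frac12\log\frac2p.
\]
Substituting both bounds into \eqref{eq:eso} finishes the proof.
\end{proof}

Adding $\mu h$ with $\mu\le\ell$ makes the example relatively strongly convex. This at most doubles $\ell$ and $L$, and the bound on $v$ remains valid. Terms of the form $s\log s$ occur in the Fisher market objective for which relative smoothness was first used \cite{BDX}.

For instance, take $L/\ell=n^{1/3}$ and $\tau=n^{2/3}$. Then the time bounds for relGD and for relRCD with minibatch size $\tau$ are both at least of order $n^{2/3}\ell/(\mu\log n)$. Theorem~\ref{thm:main} gives $O(\Gamma n^{1/3}\ell/\mu)$.

\section{Recursive Relative Coordinate Descent}

Fix an integer $K$ with $2\le K\le n$. Consider a composite problem with $\lambda\ge\ell$, and ignore logarithms. We reduce it to $K$ subproblems, solved in sequence. Each has a fraction $1/K$ of the blocks and a modulus $K$ times larger. The reduction thus preserves both the total number of blocks and the sum of the ratios $L/\lambda$. Once the modulus reaches $L$, Lemma~\ref{lem:base} applies. The first sum then gives the work at that level, and the second gives the number of rounds.

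\subsection{The sampling}

Given a set $I$ of blocks, add $K$ dummy elements and order all $|I|+K$ elements uniformly at random. Let $S$ consist of the blocks that precede the first dummy. We call this the \emph{prefix sampling}. It has $\Prob(i\in S)=1/(K+1)$. Its use is that the total effect of adding one more block is proportional, on average, to the effect of the whole set.

\begin{lemma}[Sampling identity]\label{lem:sampling}
For every real function $V$ on the subsets of $I$,
\[
\E\Big[\sum_{i\notin S}\big(V(S\cup\{i\})-V(S)\big)\Big]=K\big(\E V(S)-V(\emptyset)\big).
\]
\end{lemma}

The short proof is in Appendix~\ref{app:sampling}.

\subsection{Algorithm}

The method maintains a point $y$, a separable model $\Phi$ of $F$, and numbers $\beta_i\in[0,\lambda/8]$. The model always equals $r$, plus a nonnegative multiple of $h$, plus an affine function. We can therefore write, uniquely,
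\begin{equation}\label{eq:split}
\Phi(x)=\psi+\sum_i\rho_i(x^{(i)})+\sum_i\beta_iD_i(x^{(i)},y^{(i)}),\qquad\psi\in\R,\qquad\min_{Q_i}\rho_i=0.
\end{equation}
Each $\rho_i-\frac\lambda2h_i$ is convex. So, if $\zeta^{(i)}$ minimizes $\rho_i$, then \eqref{eq:tpp} gives
\begin{equation}\label{eq:rho}
\rho_i(s)\ge\tfrac\lambda2D_i(s,\zeta^{(i)})\qquad\text{for all }s\in Q_i.
\end{equation}
The number $\beta_i$ is a reserve of curvature at $y^{(i)}$. It is spent while block $i$ is left out of the subproblems, and restored when the block is sampled.

For modulus $\lambda$ and accuracy $\delta\in(0,1/4]$, the parameters are
\begin{equation}\label{eq:params}
\eta=\frac{\lambda}{8A(\lambda+\ell)},\qquad
T=\Big\lceil\frac1\eta\log\frac{2(1+L/\lambda)^2}{\delta}\Big\rceil,\qquad
\kappa=\frac{1-\eta}{2\eta},\qquad
\lambda'=\frac{\kappa\lambda}2,\qquad
\delta'=\frac1{4(n+K)}.
\end{equation}
Here $A$ is the smallest positive integer for which $A\ge(K+1)\log(2nT)$. It exists because $T$ grows linearly in $A$. At every depth of the recursion, $n$ denotes the number of blocks of the original problem. Since $\lambda'=2(1-\eta)A(\lambda+\ell)$, we have
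\begin{equation}\label{eq:facts}
A\ge K+1,\qquad\eta\le\frac1{8A},\qquad(A+1)(\lambda+\ell)\le\lambda'\le2A(\lambda+\ell).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: recRCD (Recursive Relative Coordinate Descent)}

\smallskip
\textbf{Input:} a composite problem $f+r$ of modulus $\lambda$ on a set $I$ of blocks; a point $z$; an accuracy $\delta$.
\begin{enumerate}
\item If $I=\emptyset$, return at once. If $\lambda\ge L$, return the point given by Lemma~\ref{lem:base}.
\item Draw $S_0,\dots,S_{T-1}$ independently from the prefix sampling. Redraw the whole sequence until every $A$ consecutive sets cover $I$.
\item Set $\Phi(x)=f(z)+\langle\nabla f(z),x-z\rangle+r(x)+LD(x,z)$, $\ y=\argmin\Phi$, and $\beta_i=\lambda/8$ for all $i$.
\item For $S=S_0,\dots,S_{T-1}$, replace $(y,\Phi,\beta)$ by $(y_+,\Phi_+,\beta^+)$, computed as follows.
\begin{enumerate}
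\item Freeze the blocks outside $S$ at their values in $y$. With $\rho_i$ from \eqref{eq:split}, consider the composite problem of modulus $\lambda'$ with objective
\[
F_S(x)=F(x)+\kappa\sum_{i\in S}\rho_i(x^{(i)}).
\]
Obtain $y_+$ by calling recRCD on it, with starting point $(\zeta^{(i)})_{i\in S}$ and accuracy $\delta'$.
\item Query $\nabla_if(y_+)$ for all $i\in I$, and set
\[
\Phi_+(x)=(1-\eta)\Phi(x)+\eta\big(f(y_+)+\langle\nabla f(y_+),x-y_+\rangle+r(x)\big).
\]
\item Set $\beta_i^+=\lambda/8$ for $i\in S$, and $\beta_i^+=\beta_i-\lambda/(8A)$ for $i\notin S$.
\end{enumerate}
\item Return $G_L(\argmin\Phi)$.
\end{enumerate}
\end{minipage}}
\end{center}

Values of $f$ only shift $\Phi$ by a constant, so they need not be computed. Each block gradient is accompanied by $O(1)$ vector operations and mirror steps on that block. By \eqref{eq:facts}, the recursion has finite depth.

\subsection{Key lemma}

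Our goal is to bring the level $\psi$ in \eqref{eq:split} up to $F_*$. The next lemma shows that one iteration makes progress toward this goal, up to a term that telescopes.

\begin{lemma}[Iteration progress]\label{lem:key}
Fix a state $(y,\Phi,\beta)$ with all $\beta_i\in[0,\lambda/8]$. Perform one iteration of step 4 with $S$ drawn from the prefix sampling. Suppose that, given $S$, the recursive call returns a $\delta'$-solution from its starting point. Then, with $\Delta=F(y)-F_*$ and $\Delta_+=F(y_+)-F_*$,
\begin{equation}\label{eq:key}
\E[\psi_+-F_*]\ \ge\ (1-\eta)(\psi-F_*)+\eta\Big(\big(K+\tfrac12\big)\E\Delta_+-K\Delta\Big).
\end{equation}
\end{lemma}

\begin{proof}
For every $S\subseteq I$, let $V(S)$ be the minimum of $F_S-F_*$ over the points that agree with $y$ outside $S$. Then $V(\emptyset)=\Delta$. Write $\rho_S(x)=\sum_{i\in S}\rho_i(x^{(i)})$ and
\[
U=F_S(y_+)-F_*=\Delta_++\kappa\rho_S(y_+).
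\]
Each of $V(S)$, $\Delta_+$ and $\kappa\rho_S(y_+)$ lies in $[0,U]$.

\emph{The recursive call.} By Definition~\ref{def:solution}, inequality \eqref{eq:rho} and $\lambda'=\kappa\lambda/2$, every $x$ that agrees with $y$ outside $S$ satisfies
\begin{equation}\label{eq:inner}
F_S(y_+)+\lambda'D(x,y_+)\le F_S(x)+\delta'\kappa\rho_S(x)+\xi.
\end{equation}
The exact minimizer $x_S$ of the subproblem has $\kappa\rho_S(x_S)\le V(S)$, because $F(x_S)\ge F_*$. Hence $\E[\xi\mid S]\le\delta'V(S)$. Taking also $x=x_S$ in \eqref{eq:inner}, we find that the quantity $e=\delta'U+\xi$ satisfies
\begin{equation}\label{eq:error}
U-V(S)\le e,\qquad\E e\le2\delta'\,\E U.
\end{equation}

\emph{Splitting the new level into blocks.} For $s\in Q_i$ define
\begin{align*}
m_i(s)&=\langle\nabla_if(y_+),s-y_+^{(i)}\rangle+r_i(s)-r_i(y_+^{(i)}),\\
\chi_i(s)&=m_i(s)+2\kappa\rho_i(s)+2\kappa\beta_iD_i(s,y^{(i)})-\frac{\beta_i^+}{\eta}D_i(s,y_+^{(i)}).
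\end{align*}
Insert \eqref{eq:split} into the formula for $\Phi_+$ and use $1-\eta=2\kappa\eta$. This gives
\begin{equation}\label{eq:level}
\psi_+=\min_x\Big\{\Phi_+(x)-\sum_i\beta_i^+D_i(x^{(i)},y_+^{(i)})\Big\}=(1-\eta)\psi+\eta F(y_+)+\eta\sum_i\min\chi_i.
\end{equation}
Fix $i$ and $s$, and let $x$ be $y_+$ with its $i$-th block replaced by $s$. By \eqref{eq:block},
\begin{equation}\label{eq:coord}
m_i(s)\ge F(x)-F(y_+)-\ell D_i(s,y_+^{(i)}).
\end{equation}

\emph{Blocks outside $S$.} Here $y_+^{(i)}=y^{(i)}$, and
\[
2\kappa\beta_i-\frac{\beta_i^+}\eta=\frac{\beta_i-\beta_i^+}{\eta}-\beta_i=\lambda+\ell-\beta_i\ge\ell.
\]
The point $x$ agrees with $y$ outside $S\cup\{i\}$. Using \eqref{eq:coord}, $\rho_i\ge0$ and \eqref{eq:error}, we obtain
\begin{align*}
\chi_i(s)&\ge F(x)-F(y_+)+\kappa\rho_i(s)=F_{S\cup\{i\}}(x)-F_S(y_+)\\
&\ge V(S\cup\{i\})-U\ \ge\ V(S\cup\{i\})-V(S)-e.
\end{align*}

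\emph{Blocks in $S$.} Now \eqref{eq:inner} applies to $x$. Since $\rho_S(x)\le\rho_S(y_+)+\rho_i(s)$ and $\delta'\le1$, it yields
\[
\lambda'D_i(s,y_+^{(i)})\le F(x)-F(y_+)+2\kappa\rho_i(s)+e.
\]
We have $\beta_i\ge0$ and $\beta_i^+/\eta=A(\lambda+\ell)$. So \eqref{eq:coord} and \eqref{eq:facts} give
\[
\chi_i(s)\ge\big(\lambda'-\ell-A(\lambda+\ell)\big)D_i(s,y_+^{(i)})-e\ \ge\ -e.
\]

\emph{Summing over blocks.} By the two bounds on $\chi_i$, Lemma~\ref{lem:sampling} and \eqref{eq:error},
\begin{align*}
\E\sum_i\min\chi_i&\ge K\big(\E V(S)-\Delta\big)-n\,\E e\ \ge\ K\,\E U-K\Delta-(n+K)\E e\\
&\ge\big(K-\tfrac12\big)\E U-K\Delta\ \ge\ \big(K-\tfrac12\big)\E\Delta_+-K\Delta.
\end{align*}
Substituting into \eqref{eq:level} proves \eqref{eq:key}.
\end{proof}

\subsection{Analysis}

\begin{theorem}[Accuracy of Algorithm 1]\label{thm:accuracy}
Algorithm 1 returns a $\delta$-solution from $z$.
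\end{theorem}

\begin{proof}
We use induction on the depth of the recursion. Lemma~\ref{lem:base} is the base case, so let $\lambda<L$. A subscript $t$ refers to the state after $t$ iterations. Put $w_t=(1-\eta)^{-t}$ and $D_*=D(x_*,z)$.

\emph{The model.} We have $F\le\Phi_0\le F+LD(\cdot,z)$. By convexity of $f$, it follows that
\begin{equation}\label{eq:model}
\Phi_t\le F+\frac L{w_t}D(\cdot,z)\qquad\text{for all }t.
\end{equation}
By \eqref{eq:tpp}, $\Phi_0\ge F(y_0)+\lambda D(\cdot,y_0)$, and so $\psi_0\ge F(y_0)$.

\emph{A supermartingale.} First suppose that the sets $S_t$ are drawn independently, without the rejection in step 2. Let $\nu$ be the first time at which some $\beta_i$ equals zero, or $T$ if there is no such time. For $t\le\nu$ define
\[
Y_t=LD_*+w_t(F_*-\psi_t)+\eta Kw_{t+1}\Delta_t.
\]
Up to time $\nu$ all $\beta_i$ are nonnegative, so $\psi_t\le\Phi_t(x_*)$. Then \eqref{eq:model} gives $Y_t\ge0$.

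By \eqref{eq:facts}, $\eta Kw_1\le1$ and $Kw_{t+2}\le(K+\frac12)w_{t+1}$. The first inequality gives $Y_0\le LD_*$. The second, together with \eqref{eq:key} multiplied by $w_{t+1}$, shows that $Y_{\min\{t,\nu\}}$ is a supermartingale. Hence $\E Y_\nu\le LD_*$.

Let $\mathcal G$ be the event that step 2 would accept the sequence. On $\mathcal G$ we have $\nu=T$. By a union bound,
\begin{equation}\label{eq:good}
\Prob(\mathcal G)\ge1-nTe^{-A/(K+1)}\ge\tfrac12.
\end{equation}
The actual algorithm is the process above conditioned on $\mathcal G$. Since $Y_\nu\ge0$, it satisfies $\E Y_T\le2LD_*$. Setting $\omega=L/w_T$ and $X=F_*-\psi_T+\omega D_*$, we conclude that
\[
X\ge0,\qquad\E X\le2\omega D_*.
\]

\emph{The last step.} Let $\hat z=\argmin\Phi_T$ and $\hat y=G_L(\hat z)$. By \eqref{eq:tpp}, \eqref{eq:model} and $\Phi_T(\hat z)\ge\psi_T$,
\begin{equation}\label{eq:zhat}
\lambda D(x,\hat z)\le F(x)-\psi_T+\omega D(x,z)\qquad\text{for all }x\in Q.
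\end{equation}
For $x=x_*$ the right-hand side equals $X$, so \eqref{eq:gd} gives $F(\hat y)-F_*\le(L/\lambda)X$.

For general $x$, the right-hand side of \eqref{eq:zhat} is at most $B(x)=F(x)-F_*+\omega D(x,z)+X$. Then \eqref{eq:gd} gives
\[
(L+\lambda)D(x,\hat y)\le F(x)-F_*+\frac L\lambda B(x)\le\Big(1+\frac L\lambda\Big)B(x),
\]
that is, $\lambda D(x,\hat y)\le B(x)$. Adding the two bounds, we get
\[
F(\hat y)+\lambda D(x,\hat y)\le F(x)+\omega D(x,z)+(1+L/\lambda)X.
\]
Finally, $w_T\ge2(1+L/\lambda)^2/\delta$, so $2(1+L/\lambda)\omega\le\delta\lambda$. Thus Definition~\ref{def:solution} is met with $\xi=(1+L/\lambda)X$.
\end{proof}

\begin{lemma}[Cost of Algorithm 1]\label{lem:cost}
Let $K=\max\big\{2,\big\lceil\exp\sqrt{\log(L/\ell)\log\log n}\,\big\rceil\big\}$. A call of Algorithm 1 with modulus $\lambda$ and $\delta=1/4$ uses at most $\Gamma(\lambda)\,n(1+\ell/\lambda)$ expected work and at most $\Gamma(\lambda)(1+L/\lambda)$ rounds.
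\end{lemma}

The proof adds the logarithms to the count made at the start of this section. It is given in Appendix~\ref{app:cost}.

\subsubsection{Strongly convex case: $\mu>0$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The function $f-\mu h$ is convex and satisfies \eqref{eq:block} and \eqref{eq:global}. So $f=(f-\mu h)+\mu h$ is a composite problem of modulus $\mu$. Let $x_{k+1}$ be the output of Algorithm 1 from $z=x_k$ with $\delta=1/4$. Taking $x=x_*$ in \eqref{eq:solution} gives
\[
\E\big[f(x_{k+1})-f(x_*)+\mu D(x_*,x_{k+1})\mid x_k\big]\le\tfrac\mu2D(x_*,x_k).
\]
The rate follows by induction. The cost follows from Lemma~\ref{lem:cost} and $\mu\le\ell\le L$.
\end{proof}

\subsubsection{Non-strongly convex case: $\mu=0$}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $x_*$ is the given minimizer of $f$. Let $\lambda=\epsilon/(2R)$, and let $x_\lambda$ minimize $F=f+\lambda D(\cdot,x_0)$. Since $F(x_\lambda)\le F(x_*)$ and $f(x_\lambda)\ge f(x_*)$, we have $D(x_\lambda,x_0)\le R$. Run Algorithm 1 once, from $x_0$ with $\delta=1/4$. By \eqref{eq:solution} at $x=x_*$,
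\[
\E f(y)\le\E F(y)\le f(x_*)+\lambda R+\tfrac14\lambda R+\tfrac14\lambda R\le f(x_*)+\epsilon.
\]
Lemma~\ref{lem:cost} bounds the cost.
\end{proof}

\section{Lower Bounds}

We now allow arbitrary randomized algorithms that know $Q,h,x_0,\ell,L,R$ and $\epsilon$, and have unlimited computation between rounds. Call a convex differentiable $f$ \emph{admissible} if it satisfies \eqref{eq:block} and \eqref{eq:global} and has a minimizer with $D(x_*,x_0)\le R$. Call an algorithm \emph{successful} if its output satisfies $\E f(y)-f(x_*)\le\epsilon$ for every admissible $f$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for all $0<\ell\le L$ and $R,\epsilon>0$. In both parts $Q$ is an open unit cube, $h$ is a suitable multiple of the Fermi--Dirac entropy, and $x_0$ is a suitable point.
\begin{enumerate}
\item[(a)] Suppose $B=LR/\epsilon\ge C$ and $n\ge CB^5L/\ell$. With $n$ scalar blocks, every successful algorithm uses at least $cB/\log B$ expected rounds on some admissible $f$.
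\item[(b)] Suppose $B=\ell R/\epsilon\ge C$. With $n$ blocks of a suitable dimension $O(B^4)$, every successful algorithm uses at least $cnB/\log B$ expected work on some admissible $f$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The time on $\tau$ processors is at least the larger of the number of rounds and the work divided by $\tau$. So the two parts match the two terms in the time bound given by Theorem~\ref{thm:main}(b).

\begin{remark}
Part (b) uses blocks of dimension greater than one, which Theorem~\ref{thm:main} covers. We do not claim a lower bound on work for scalar blocks. Both parts are worst-case statements over $h$; for quadratic $h$, acceleration gives better rates.
\end{remark}

\section{Conclusions and Extensions}

Under relative smoothness, the work of serial coordinate descent and the number of rounds of gradient descent can be achieved together, up to a subpolynomial factor. This needs neither an ESO nor any quantitative regularity of the reference function. Three questions remain open.

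\begin{itemize}
\item \emph{The factor $\Gamma$.} Each level of the recursion costs a few logarithms. We do not know whether $\Gamma$ can be made polylogarithmic or constant.
\item \emph{Importance sampling.} With unequal block constants $\ell_i$, our work bound involves $n\max_i\ell_i$. It is natural to ask for $\sum_i\ell_i$ with the same number of rounds.
\item \emph{Practical variants.} Our results concern complexity, and the method has not been tested numerically. Its parameters are conservative. A version with one or two levels and adaptive stopping would be the first to try.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{AO} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

\bibitem{BBT} H.~H. Bauschke, J.~Bolte and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. \emph{Mathematics of Operations Research}, 42(2), 2017.

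\bibitem{BDX} B.~Birnbaum, N.~R. Devanur and L.~Xiao. Distributed algorithms via gradient descent for Fisher markets. \emph{ACM Conference on Electronic Commerce}, 2011.

\bibitem{Shotgun} J.~K. Bradley, A.~Kyrola, D.~Bickson and C.~Guestrin. Parallel coordinate descent for $L_1$-regularized loss minimization. \emph{ICML}, 2011.

\bibitem{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3), 1993.

\bibitem{CN} F.~Chorobura and I.~Necoara. Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640, 2024.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem{DN} N.~Doikov and Yu.~Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM Journal on Optimization}, 30(4), 2020.

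\bibitem{DEH} R.-A. Dragomir, M.~Even and H.~Hendrikx. Fast stochastic Bregman gradient methods: sharp analysis and variance reduction. arXiv:2104.09813, 2021.

\bibitem{DTAB} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. arXiv:1911.08510, 2019.

\bibitem{APPROX} O.~Fercoq and P.~Richt\'arik. Accelerated, parallel and proximal coordinate descent. \emph{SIAM Journal on Optimization}, 25(4), 2015.

\bibitem{Gao} T.~Gao, S.~Lu, J.~Liu and C.~Chu. Randomized Bregman coordinate descent methods for non-Lipschitz optimization. arXiv:2001.05202, 2020.

\bibitem{GW} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.

\bibitem{HR} F.~Hanzely and P.~Richt\'arik. Fastest rates for stochastic mirror descent methods. arXiv:1803.07374, 2018.

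\bibitem{HRacd} F.~Hanzely and P.~Richt\'arik. Accelerated coordinate descent with arbitrary sampling and best rates for minibatches. arXiv:1809.09354, 2018.

\bibitem{HRX} F.~Hanzely, P.~Richt\'arik and L.~Xiao. Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. \emph{Computational Optimization and Applications}, 79, 2021.

\bibitem{HBM} H.~Hendrikx, F.~Bach and L.~Massouli\'e. Dual-free stochastic decentralized optimization with variance reduction. arXiv:2006.14384, 2020.

\bibitem{LFN} H.~Lu, R.~M. Freund and Yu.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \emph{SIAM Journal on Optimization}, 28(1), 2018.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

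\bibitem{QR} Z.~Qu and P.~Richt\'arik. Coordinate descent with arbitrary sampling II: expected separable overapproximation. \emph{Optimization Methods and Software}, 31(5), 2016.

\bibitem{PCDM} P.~Richt\'arik and M.~Tak\'a\v{c}. Parallel coordinate descent methods for big data optimization. \emph{Mathematical Programming}, 156, 2016.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. \emph{Mathematics of Operations Research}, 25(2), 2000.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. \emph{SIAM Journal on Matrix Analysis and Applications}, 35(3), 2014.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

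\bibitem{Zhang} J.~Zhang. Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155, 2024.

\bibitem{ZMJYZ} L.~Zhang, M.~Mahdavi, R.~Jin, T.~Yang and S.~Zhu. Recovering the optimal solution by dual random projection. \emph{COLT}, 2013.

\end{thebibliography}

\appendix

\section{Key Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:sampling}}\label{app:sampling}

Let $m=|I|$. A given set of size $s$ is drawn with probability
\[
\pi_s=\frac{s!\,K\,(m+K-s-1)!}{(m+K)!}.
\]
Hence $s\pi_{s-1}=(m+K-s)\pi_s$. We compare coefficients on the two sides of the identity. On the left, the value of $V$ at a set of size $s\ge1$ has coefficient $s\pi_{s-1}-(m-s)\pi_s=K\pi_s$. The value $V(\emptyset)$ has coefficient $-m\pi_0$, which equals $K\pi_0-K$ because $\pi_0=K/(m+K)$. These are the coefficients on the right. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}\label{app:cost}

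If $\lambda\ge L$, the call uses three full gradients. So assume $\lambda<L$, and put $N=n(1+L/\lambda)$.

All calls at depth $j$ have the same modulus $\Lambda_j$ and the same parameters $A_j,\eta_j,T_j$, with $\Lambda_0=\lambda$. Let $J\ge1$ be the first depth with $\Lambda_J\ge L$. By \eqref{eq:facts}, $\Lambda_j\ge K^j\ell$ for $j\ge1$, and so
\[
J\le1+\frac{\log(L/\ell)}{\log K}\le1+\sqrt{\frac{\log(L/\ell)}{\log\log n}}.
\]
Also $1/\eta_j\le8\Lambda_{j+1}/\Lambda_j$. For $1\le j<J$ we have $\ell\le\Lambda_j<L\le n\ell$, and the accuracy is $\delta'\ge1/(8n)$. The definitions \eqref{eq:params} therefore give
\begin{align*}
A_0&\le CK\log N,&T_0&\le CK(1+\ell/\lambda)\log^2N,&T_0&\le C\frac{\Lambda_1}{\Lambda_0}\log N,\\
A_j&\le CK\log n,&T_j&\le CK\log^2n,&T_j&\le C\frac{\Lambda_{j+1}}{\Lambda_j}\log n\qquad(1\le j<J).
\end{align*}

\emph{Rounds.} A call at depth $j$ uses at most $R_j$ rounds, where $R_J=C\log n$ and
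\[
R_j=2+T_j(1+R_{j+1})\le4T_jR_{j+1}.
\]
By \eqref{eq:facts}, $\Lambda_J\le4A_{J-1}L\le CKL\log N$. Multiplying over the levels gives
\[
R_0\le C\frac{\Lambda_J}{\lambda}(C\log n)^J\log N\le C\frac L\lambda\,K\,(C\log n)^J\log^2N.
\]

\emph{Work.} By \eqref{eq:good}, the rejection in step 2 at most doubles the expected size of each $S_t$. Thus $\E|S_t|\le2|I|/K$. A call at depth $j$ on $|I|$ blocks therefore has expected work at most $W_j|I|$, where $W_J=C\log n$ and
\[
W_j=2+T_j+\frac{2T_j}KW_{j+1}\le3T_j\Big(1+\frac{W_{j+1}}K\Big).
\]
For $1\le j<J$ this gives $1+W_j/K\le C\log^2n\,(1+W_{j+1}/K)$. Hence
\[
W_0\le C(1+\ell/\lambda)\,K\,(C\log^2n)^J\log^2N.
\]
By the choice of $K$ and the bound on $J$, the factor $CK(C\log^2n)^J\log^2N$ is at most $\Gamma(\lambda)$, once the constants in \eqref{eq:Gamma} are large enough. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

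\subsection{A function that reveals one index per query}

For an integer $M\ge1$ put
\[
\gamma=\frac1{8(M+1)},\qquad d'=\frac{1000M^2}\gamma,\qquad d=Md'.
\]
Split $\{1,\dots,d\}$ into $M$ groups of size $d'$. For each $k$, draw $j_k$ uniformly from the $k$-th group, independently. Let $H$ be the Fermi--Dirac entropy on $(0,1)^d$. In this appendix, subscripts on $v\in(0,1)^d$ denote coordinates.

Let $\mathrm{kl}(b,a)=b\log(b/a)-b+a$. For $b>0$ define
\[
P(b,a)=\begin{cases}\mathrm{kl}(b,a),&a\ge b,\\0,&a\le b,\end{cases}
\qquad\qquad
\widetilde P(b,a)=\begin{cases}\mathrm{kl}(b,a),&0<a\le b,\\0,&a\ge b.\end{cases}
\]
These are the minima of $\mathrm{kl}(b,a')$ over positive $a'\ge a$ and over positive $a'\le a$, respectively, so they are jointly convex. They are continuously differentiable, and their second derivatives in $b$ are piecewise equal to $0$ or $1/b$.

With $u(v)=1+\frac1M\sum_jv_j$, define
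\begin{equation}\label{eq:hard}
\varphi(v)=\min_{t\le1}\Big\{-t+\widetilde P\big(u(v),3-t\big)+2\sum_{k=1}^MP\big(2v_{j_k}+\gamma,\ t-4k\gamma\big)\Big\}.
\end{equation}
Let $\varphi_k$ be defined in the same way, keeping only the first $k$ terms of the sum. Let $v^0$ have all coordinates equal to $1/(2d)$. Let $v^*$ be obtained from $v^0$ by setting the coordinates $j_1,\dots,j_M$ to $1/2$.

\begin{lemma}\label{lem:smooth}
The functions $\varphi$ and $\varphi_k$ are convex and differentiable, and $D_\varphi\le5D_H$. If $v$ and $v'$ differ in one coordinate, then $D_\varphi(v,v')\le\frac9{2\gamma}\|v-v'\|^2$. Moreover, $\min\varphi=\varphi(v^*)=-1$ and $D_H(v^*,v^0)\le\frac M2\log d$.
\end{lemma}

\begin{proof}
Convexity follows from partial minimization. Fix $t$. The $k$-th term of the sum in \eqref{eq:hard}, with its factor 2, has second derivative at most
\[
\frac8{2v_{j_k}+\gamma}\le\min\Big\{\frac4{v_{j_k}},\frac8\gamma\Big\}.
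\]
The Hessian of the term $\widetilde P$ is at most $\mathbf 1\mathbf 1^\top/(M^2u(v))$. This matrix has diagonal entries at most 1, and by the Cauchy--Schwarz inequality it is at most $\mathrm{Diag}(1/v)$.

So the function in braces, minus $5H$, is concave in $v$. The same function, minus $\frac9{2\gamma}v_j^2$, is concave in $v_j$. Both properties are preserved by the minimum over $t$, which gives the two bounds on $D_\varphi$. The convex functions $\varphi$ and $5H-\varphi$ have a differentiable sum, so both are differentiable. The same argument applies to $\varphi_k$.

Clearly $\varphi\ge-1$. At $v=v^*$ and $t=1$ we have $u(v^*)\le2$, and all the penalty terms vanish. Finally, each of the $M$ changed coordinates contributes at most $\frac12\log d$ to $D_H(v^*,v^0)$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let a randomized procedure generate points $v^1,v^2,\dots$ in $(0,1)^d$, receiving $\nabla\varphi(v^k)$ after the $k$-th point. With probability at least $0.99$, all generated points $v^k$ with $k\le M$ satisfy $\varphi(v^k)\ge-1/2$.
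\end{lemma}

\begin{proof}
Let $O_k$ be the open set of those $v$ for which $u(v)>6$ or $v_{j_k}<\gamma/2$. We claim that $\varphi=\varphi_k\ge-1/2$ on $O_k$.

All the penalty terms in \eqref{eq:hard} are nondecreasing in $t$. Let $t\ge4(k+1)\gamma$. If $u(v)>6$, the term $\widetilde P$ has slope $u(v)/(3-t)-1>1$ in $t$. If $v_{j_k}<\gamma/2$, the $k$-th term of the sum has slope greater than $2(1-2\gamma/(4\gamma))=1$. So on $O_k$, the minima defining $\varphi$ and $\varphi_k$ are both attained in the range $t\le4(k+1)\gamma\le1/2$. In that range the terms after the $k$-th vanish. This proves the claim.

Consider a modified run in which the $k$-th answer is $\nabla\varphi_k(v^k)$. In this run $v^k$ is independent of $j_k$. If $u(v^k)\le6$, then at most $10M/\gamma$ coordinates of $v^k$ reach $\gamma/2$. Hence
\[
\Prob(v^k\notin O_k)\le\frac{10M}{\gamma d'}=\frac1{100M}.
\]
With probability at least $0.99$, therefore, $v^k\in O_k$ for all generated points with $k\le M$. On this event the modified run and the true run agree up to the $M$-th point.
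\end{proof}

\subsection{The two instances}

In both parts, let $M$ be the largest integer with $13M\log d\le B$. Since $d=O(M^4)$, we have $cB/\log B\le M\le B$ when $B\ge C$.

We first construct instances for the unscaled Fermi--Dirac entropy, with $x_0=\frac1{2d}\mathbf 1$ and $D(x_*,x_0)\le R_0$. Multiplying both $f$ and $h$ by $R/R_0$ then preserves \eqref{eq:block} and \eqref{eq:global}. So it suffices to show that a cheap algorithm has expected error greater than $\epsilon R_0/R$, on average over the random indices.

\emph{Part (a).} Let $m=\lceil L/(\gamma\ell)\rceil$. Then $md\le CB^5L/\ell\le n$. Arrange $md$ of the coordinates into $m$ vectors in $(0,1)^d$, let $\bar x$ be their average, and put
\[
f(x)=\frac{mL}5\varphi(\bar x).
\]
The divergence $D_H$ is jointly convex, so $D_f(x,y)\le mL\,D_H(\bar x,\bar y)\le L\,D(x,y)$. If $x$ and $y$ differ by $q$ in one coordinate, then
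\[
D_f(x,y)\le\frac{9Lq^2}{10\gamma m}\le\ell q^2\le\ell D(x,y).
\]
By Lemma~\ref{lem:smooth} we may take $R_0=\frac12mM\log d$.

Each round can be answered with one gradient of $\varphi$. Suppose the expected number of rounds is at most $M/2$. Then with probability at least $1/2$ there are fewer than $M$ rounds, and the output is among the first $M$ points generated. By Lemma~\ref{lem:hide}, the expected error is at least
\[
0.49\cdot\frac{mL}{10}>\frac{mL}{26}=\frac{LR_0}{13M\log d}\ge\frac{LR_0}B=\frac{\epsilon R_0}R.
\]

\emph{Part (b).} Let $Q_i=(0,1)^d$ and $h_i=H$, and put
\[
f(x)=\frac\ell5\sum_{i=1}^n\varphi^{(i)}(x^{(i)}),
\]
where the $\varphi^{(i)}$ are independent copies of $\varphi$. Then $D_f\le\ell D$, and we may take $R_0=\frac12nM\log d$.

Suppose the expected work is at most $nM/2$. Then the expected number of blocks queried at least $M$ times is at most $n/2$. Apply Lemma~\ref{lem:hide} to each block, treating the other copies of $\varphi$ as internal randomness. In expectation, at least $0.49n$ blocks of the output satisfy $\varphi^{(i)}\ge-1/2$. The expected error is therefore at least
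\[
0.49\cdot\frac{n\ell}{10}>\frac{n\ell}{26}\ge\frac{\ell R_0}B=\frac{\epsilon R_0}R.
\]
This completes the proof of Theorem~\ref{thm:lower}. \qed

\section{Notation Glossary}

\begin{center}
\begin{tabular}{|c|l|c|}
\hline
$n$, $\tau$ & number of blocks, number of processors & \eqref{eq:problem}\\
$D$, $D_i$ & Bregman distances of $h$ and $h_i$ & \\
$\ell$, $L$, $\mu$ & block smoothness, global smoothness, strong convexity & \eqref{eq:block}--\eqref{eq:sc}\\
$\Gamma$ & subpolynomial overhead & \eqref{eq:Gamma}\\
\hline
$F=f+r$, $\lambda$ & composite objective and its modulus & \\
$G_M$ & relative gradient step & \eqref{eq:gd}\\
$K$ & number of dummies in the prefix sampling & Lemma~\ref{lem:sampling}\\
$\Phi$, $\psi$ & separable model and its level & \eqref{eq:split}\\
$\rho_i$, $\beta_i$ & regularizer and reserve of block $i$ & \eqref{eq:split}\\
$A$, $\eta$, $T$ & covering window, averaging weight, number of iterations & \eqref{eq:params}\\
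$\kappa$, $\lambda'$, $\delta'$ & regularization weight, modulus and accuracy of a subproblem & \eqref{eq:params}\\
\hline
\end{tabular}
\end{center}

\end{document}
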